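# Soft Subspace Representations of Concept Lattices: Bounded-Depth Universality and the Optimal Dimension Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace embeddings read entailment as inclusion, conjunction as intersection and disjunction as span. In finite dimension these operations obey the modular law, which already fails for a taxonomy of three concepts. We show that Tikhonov regularization of span and intersection removes this obstruction at every bounded depth. For any partial order on $N$ concepts, there are subspaces in dimension at most $N(N+1)^k$ that answer all depth-$k$ join–meet queries in its concept lattice, to any prescribed accuracy and up to any prescribed fan-in, using one regularization parameter per layer. For forests of height $h$, dimension $N(h+1)^k$ suffices. The exponent $k+1$ is optimal for this calculus: at error $N^{-4}$ and fan-in $N^3$, an explicit partial order needs dimension $N^{k+1}/O(\log N)^{2k+1}$. Any error below $1/2$ already forces exponent at least $k-1$. Both exponents remain necessary for all operator monotone filters of polynomially bounded slope.

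## 1 INTRODUCTION

This paper asks which symbolic structures a finite-dimensional subspace calculus can follow, and at what cost in dimension. Moreira et al. (2025) associate propositions with orthogonal projections $P$ and score an item $x$ by the probability $\langle x,Px\rangle$. When the rank of the label matrix equals the number of minterms, their nuclear norm loss yields commuting projections, and hence a Boolean lattice. Moreira et al. (2026) learn non-commuting, regularized projections for hierarchies such as WordNet.

Hierarchies are rarely Boolean. The natural join of two concepts is their least common generalization, and the natural meet is their greatest common specialization. Take the concepts `poodle` $\le$ `dog` and `cat`. No concept lies above both `poodle` and `cat`, and none lies below both `cat` and `dog`. Therefore

$$(\texttt{poodle}\vee\texttt{cat})\wedge\texttt{dog}=\texttt{dog},\qquad \texttt{poodle}\vee(\texttt{cat}\wedge\texttt{dog})=\texttt{poodle}.\tag{1}$$

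Subspaces $A\subseteq C$ and $B$ of $\mathbb R^d$, however, satisfy the modular law $(A+B)\cap C=A+(B\cap C)$. Exact spans and intersections cannot separate the two queries in (1), whatever the finite dimension or the training loss.

Regularization is usually treated as an approximation to the exact calculus. We show that it also lifts this restriction. Our contributions are the following.

1. Every hierarchy of $N$ concepts has a representation in dimension at most $N(N+1)^k$ whose regularized joins and meets answer all queries of depth $k$. The accuracy and the fan-in are prescribed in advance, but do not affect the dimension (Section 3).
2. For Tikhonov regularization, at error $N^{-4}$ and fan-in $N^3$, the exponent $k+1$ cannot be lowered. Other operator monotone filters of polynomially bounded slope save at most logarithmic factors (Section 4).
3. Forests of height $h$ need only $N(h+1)^k$ dimensions. For Tikhonov regularization, exponential growth in $k$ is unavoidable even for a forest of 14 concepts and constant fan-in (Sections 3 and 4).

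## 2 RELATED WORK

**Structured Representations.** Order embeddings (Vendrov et al., 2016) and box embeddings (Vilnis et al., 2018) give concepts geometric meets and joins. Xiong (2026) studies concept lattices in language models. Subspace logic goes back to Birkhoff and von Neumann (1936) and was applied to knowledge bases by Garg et al. (2019). The closest works are those of Moreira et al. (2025), whose guarantee concerns Boolean lattices, and Moreira et al. (2026), from whom we take the Tikhonov soft projector. Dimension bounds for vector retrieval and for hierarchies (Weller et al., 2025; Bangachev et al., 2026; Gokhale et al., 2026) concern encoding a given relevance or order relation. Here only the concepts are embedded, and every query operator must be computed from them. To our knowledge, neither of our bounds was known.

**Lattice Representations.** Every lattice embeds in a partition lattice (Whitman, 1946) and in the lattice of convex subsets of a vector space (Wehrung and Semenova, 2004). Closed subspaces of an infinite-dimensional Hilbert space can violate the modular law by being asymptotically parallel (Birkhoff and von Neumann, 1936). We use a finite, quantitative form of that mechanism.

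**Secret Sharing.** Our construction borrows the replicated scheme of Ito et al. (1987) and, for forests, the threshold scheme of Shamir (1979). Our hard instance adapts an idea of Csirmaz (1997): a group of logarithmically many parties can be forced to hold many independent shares. We iterate this idea across alternating layers and replace entropy by a count of positive eigenvalues.

## 3 REPRESENTING CONCEPT LATTICES VIA SOFT SUBSPACES

### 3.1 A Regularized Subspace Calculus

A *hierarchy* is a partially ordered set $\mathcal C$ of $N$ concepts. Joins and meets are taken in its concept lattice $\widehat{\mathcal C}$, which has least element $\bot$ and greatest element $\top$ (Appendix A). Every finite lattice arises in this way. For example, minterms and their negations generate a Boolean lattice.

Fix a depth $k\ge1$ and a fan-in $f\ge1$. A *query of level* $0$ is a concept. A query of level $t\in\{1,\dots,k\}$ is a gate applied to a list of between $1$ and $f$ queries of level $t-1$, with repetitions allowed. The gate is $\vee$ if $k-t$ is even and $\wedge$ otherwise. The *depth-$k$ queries* are those of level $k$, so $k=2$ gives disjunctive normal forms. Unary gates allow shallower formulas to be padded. We write $[q]\in\widehat{\mathcal C}$ for the value of $q$.

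**Definition 3.1 (Embedding).** An embedding in dimension $d$ consists of symmetric matrices $0\preceq P_a\preceq I$ and unit vectors $x_a\in\mathbb R^d$ for $a\in\mathcal C$, together with filters $g_1,\dots,g_k:[0,\infty)\to[0,1]$. Gates of level $t$ are evaluated by

$$P_{q_1\vee\dots\vee q_r}=g_t\Big(\sum_iP_{q_i}\Big),\qquad P_{q_1\wedge\dots\wedge q_r}=I-g_t\Big(\sum_i(I-P_{q_i})\Big).\tag{2}$$

The embedding has *error at most* $\varepsilon$ if, for every concept $a$ and every depth-$k$ query $q$,

$$\big|\langle x_a,P_qx_a\rangle-\mathbf 1\{a\le[q]\}\big|\le\varepsilon.$$

The vector $x_a$ represents an item whose most specific label is $a$. The filter $\mathbf 1\{s>0\}$ gives exact spans and intersections. Our main choice is the *Tikhonov filter* $g_t(s)=s/(s+\lambda_t)$, with *temperature* $\lambda_t>0$. A join is then the soft projector $Z(Z^\top Z+\lambda_tI)^{-1}Z^\top$ of the concatenation $Z=[P_{q_1}^{1/2}\ \cdots\ P_{q_r}^{1/2}]$. The *truncation filter* $\mathbf 1\{s\ge\lambda_t\}$ instead keeps the leading singular vectors of $Z$.

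**Why Regularization Helps.** Let $x$ and $z$ be orthonormal, and consider the lines through $z+\delta x$ and $z-\delta x$. Each gives $x$ a probability of at most $\delta^2$. A join at temperature $\lambda\ll\delta^2$ resolves the two lines and gives $x$ a probability close to one. A gate at temperature $\lambda\gg\delta^2$ treats them as a single line. We can therefore give each layer of a query its own scale of angles.

### 3.2 Guarantees for Arbitrary Hierarchies

A family $(H_a)_{a\in\mathcal C}$ of subspaces of a Euclidean space $E$ is *monotone* if $a\le b$ implies $H_a\subseteq H_b$. We write $E\ominus H$ for the orthogonal complement of $H$ in $E$. The basic step enlarges the space so that spans contain what they should, while old orthogonality relations are almost preserved. All proofs are in Appendix B.

**Definition 3.2 (Extension).** Let $0<\delta\le1$. A $\delta$-extension of a monotone family $(H_a)$ in $E$ is a monotone family $(H'_a)$ in a Euclidean space $E'\supseteq E$ with two properties.

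- **(E1)** For every $c\in\mathcal C$ and $v\in E\ominus H_c$, the projection of $v$ onto $H'_c$ has norm at most $\delta\|v\|$.
- **(E2)** If $\emptyset\ne A\subseteq\mathcal C$ and $a\le\bigvee A$, every $v\in H_a$ can be written as $\sum_{b\in A}y_b$, with $y_b\in H'_b$ and $\sum_b\|y_b\|\le3N^2\|v\|/\delta$.

**Lemma 3.3 (Existence of extensions).** Every monotone family has a $\delta$-extension with $\dim E'=(N+1)\dim E$.

A hierarchy is a *forest of height $h$* if the concepts above any given concept, itself included, form a chain of at most $h$ elements.

**Lemma 3.4 (Forests).** If $\mathcal C$ or its opposite order is a forest of height $h$, every monotone family has a $\delta$-extension with $\dim E'=(h+1)\dim E$.

An extension repairs joins. Applied to the orthogonal complements and the opposite order, it repairs meets. Alternating the two steps at decreasing scales gives our first main result.

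**Theorem 3.5 (Universality).** For every hierarchy of $N$ concepts, all $k,f\ge1$ and every $\varepsilon\in(0,1)$, there is an embedding with Tikhonov filters, error at most $\varepsilon$ and dimension

$$d\le N(N+1)^k.$$

For a forest of height $h$, one can take $d\le N(h+1)^k$. The $P_a$ are orthogonal projections onto a monotone family, the $x_a$ are orthonormal, and every temperature is at least $\big(\varepsilon/(36N^2\sqrt f)\big)^{3^k}$. The same holds with truncation filters.

**Comparison with Products of Projections.** Moreira et al. (2025) use $PQ$ for conjunction and $P+Q-PQ$ for disjunction, which is exact for commuting projections. If $P$ and $Q$ each give $x$ a probability of at most $\varepsilon$, then $\langle x,(P+Q-PQ)x\rangle\le3\varepsilon$, whether or not they commute. For small $\varepsilon$, this rule cannot place a dog that is not a poodle under $\texttt{poodle}\vee\texttt{cat}$. The rules (2) can.

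## 4 THE DIMENSION COST OF DEPTH

### 4.1 A Pigeonhole Principle for Soft Gates

Let $n_+(M)$ be the number of positive eigenvalues of a symmetric matrix $M$. Then $n_+(X-Y)$ counts the dimensions in which $X\preceq Y$ fails. It is at most $d$. We will construct queries for which this count drops by a factor of almost $N$ at each layer. If it reaches zero, the embedding asserts a false entailment.

Put $\phi_\lambda(s)=\lambda/(\lambda+s)$, the complement of the Tikhonov filter.

**Lemma 4.1 (Pigeonhole).** Let $X$, $Y$, $X_1,\dots,X_n$ and $B_1,\dots,B_n$ be positive semidefinite, with $X_j\preceq X$. Put $U_j=Y+X_j+\sum_{i\ne j}B_i$. For every $\lambda>0$, the inequality

$$\sum_{j=1}^n n_+\Big(\phi(U_j)-C\phi(X)-C\phi(X_j+B_j)\Big)\le\rho\;n_+(X-Y)\tag{3}$$

holds with $\phi=\phi_\lambda$, $\rho=1$ and any $C\ge12n^3$.

The constants do not depend on $\lambda$. A similar inequality holds for operator monotone filters, which are those that preserve the order $\preceq$ in every dimension.

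**Lemma 4.2 (Monotone filters).** Let $L,F\ge1$, and let $g:[0,\infty)\to[0,1]$ be operator monotone with $g(s)\le Ls$. In the setting of Lemma 4.1, suppose that $X$, $X_j+B_j$ and $U_j$ have norm at most $F$. Then (3) holds with $\phi=1-g$, $C=72n^3$ and $\rho=3+\log_2(LF)$.

### 4.2 A Hierarchy That Needs the Full Exponent

For $N\ge300$, put

$$m=\lceil\log_2N\rceil,\qquad\ell=4m+1,\qquad n=\lfloor N/(4\ell)\rfloor\ge2.$$

Choose distinct $m$-element sets $D_1,\dots,D_n\subseteq\{1,\dots,2m\}\subset\mathbb Z_\ell$. Define a graph on vertices $\alpha_{r,j}$ and $\beta_{r,j}$, for $r\in\mathbb Z_\ell$ and $1\le j\le n$, whose only edges are

$$\alpha_{r,j}\sim\alpha_{r',i}\quad\text{if }r'-r\in D_j\text{ or }r-r'\in D_i,\qquad\quad\alpha_{r,j}\sim\beta_{r,i}\quad\text{if }i\ne j.$$

The hierarchy $\mathcal K_N$ has two concepts $\gamma$ and $\gamma^*$ for each vertex $\gamma$. Its only strict relations are $\gamma_1<\gamma_2^*$ for adjacent vertices $\gamma_1,\gamma_2$. We add isolated concepts, each with $c^*=c$, until there are $N$ concepts. Exchanging $\gamma$ and $\gamma^*$ reverses the order, and so extends to an order-reversing involution $*$ of the concept lattice.

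**Lemma 4.3 (Joins in $\mathcal K_N$).** For any indices $(i_s)_{s\in\mathbb Z_\ell}$ and any $r,j$,

$$\bigvee_{s\in\mathbb Z_\ell}\alpha_{s,i_s}=\top,\qquad\beta_{r,j}\vee\bigvee_{s\in r+D_j}\alpha_{s,i_s}=\top,\qquad\bigvee_{i\ne j}\beta_{r,i}\vee\bigvee_{s\in r+D_j}\alpha_{s,i_s}\le\alpha_{r,j}^*.$$

These three joins correspond to the matrices $X$, $X_j+B_j$ and $U_j$ in (3).

**Theorem 4.4 (Lower bound).** Consider an embedding of $\mathcal K_N$ in dimension $d$, for depth $k\ge1$ and fan-in $f\ge N^3$. Assume one of the following.

- All filters are Tikhonov, with arbitrary temperatures. Put $\rho=1$.
- All filters are operator monotone and satisfy $g_t(s)\le Ls$, where $L\ge1$. Put $\rho=3+\log_2(LN^3)$.

Then:

(a) if the error is at most $N^{-4}$, then $d\ge n\big(n/(\rho\ell)\big)^k$;

(b) if the error is less than $1/2$, then $d\ge\big(n/(\rho\ell)\big)^{k-1}$.

The matrices $P_a$ need not be projections or form a monotone family. Since $\ell=O(\log N)$, Theorems 3.5 and 4.4 combine as follows.

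**Corollary 4.5 (Optimal exponent).** Fix $k\ge1$, and let $0<\varepsilon\le N^{-4}$ and $f\ge N^3$. The least dimension in which every hierarchy of $N$ concepts has a Tikhonov embedding with error at most $\varepsilon$ is

$$\Omega_k\!\left(\frac{N^{k+1}}{\log^{2k+1}N}\right)\quad\text{and}\quad O_k\big(N^{k+1}\big).$$

Ordinary taxonomies also require exponential growth in the depth.

**Theorem 4.6 (A small taxonomy).** Let $\mathcal C$ consist of two complete binary trees with seven concepts each. Every Tikhonov embedding of $\mathcal C$ for depth $k$ and fan-in $f\ge193$, with error less than $1/2$, has $d\ge2^{\lfloor(k-1)/4\rfloor}$.

## 5 CONCLUSION

The exact subspace calculus in finite dimension is confined to modular lattices. The Tikhonov calculus follows every finite concept lattice to any fixed depth. In the worst case, each additional layer multiplies the required dimension by the number of concepts, up to logarithmic factors. For forests, a factor of $h+1$ per layer suffices.

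**Limitations and Future Work.** Our results concern expressiveness. We report no experiments and do not show that training finds these embeddings. The temperatures are polynomially small at fixed depth, but doubly exponentially small in $k$. Negated concepts can be included in the hierarchy, but they receive their own subspaces, which need not be orthogonal complements. The lower bounds concern the rules (2) with one filter per level, and do not cover truncation, which is not operator monotone. At constant error, we locate the exponent only between $k-1$ and $k+1$.

## A Definitions

**Concept lattice.** The lattice $\widehat{\mathcal C}$ is the Dedekind–MacNeille completion of $\mathcal C$ (Ganter and Wille, 1999). It is the unique lattice extending $\mathcal C$ in which each element is the join of the concepts below it and the meet of the concepts above it. In particular, $a\le\bigvee A$ if and only if every upper bound of $A$ in $\mathcal C$ lies above $a$. A set with no upper bound in $\mathcal C$ has join $\top$.

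**Seminorms and parallel sums.** For $A\succeq0$, put $\|v\|_A=\langle v,Av\rangle^{1/2}$. In matrix expressions, $\lambda$ stands for $\lambda I$. For $A,B\succ0$, the parallel sum (Anderson and Duffin, 1969) is $A:B=(A^{-1}+B^{-1})^{-1}$. Completing the square gives

$$\|v\|_{A:B}^2=\min_{y+z=v}\big(\|y\|_A^2+\|z\|_B^2\big).\tag{4}$$

In particular, $A:B\preceq A$ and $A:B\preceq B$.

**Positive index.** The number $n_+(M)$ is the largest dimension of a subspace on which the quadratic form of $M$ is positive definite. It is also the least codimension of a subspace on which the form is nonpositive. Hence $n_+$ is monotone for $\preceq$ and subadditive. Simultaneous diagonalization by congruence gives

$$n_+(A-B)=n_+(B^{-1}-A^{-1})\qquad\text{for }A,B\succ0.\tag{5}$$

**Operator monotone functions.** A function $g$ is operator monotone if $0\preceq A\preceq B$ implies $g(A)\preceq g(B)$ in every dimension. Tikhonov filters are examples. By Löwner's theorem (Bhatia, 1997, Chapter V), a continuous operator monotone function $g:[0,\infty)\to[0,1]$ with $g(0)=0$ has the form

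$$g(s)=\int_{(0,\infty)}\frac{s}{s+\lambda}\,d\mu(\lambda),$$

where $\mu$ is a positive measure of mass at most one.

## B Proofs

### B.1 Proof of Lemma 3.3

Let $E'$ be the orthogonal sum of $E$ and one isometric copy $\iota_cE$ for each $c\in\mathcal C$. Let $Q_c$ be the projection of $E$ onto $E\ominus H_c$, and define

$$H'_b=\Big\{e+\sum_c\iota_cz_c\ :\ e,z_c\in E,\ \ Q_ce=\delta z_c\text{ for every }c\ge b\Big\}.$$

Increasing $b$ removes constraints, so the family is monotone.

For (E1), take $v\in E\ominus H_c$ and $y=e+\sum_{c'}\iota_{c'}z_{c'}\in H'_c$. Then $\langle v,y\rangle=\langle v,Q_ce\rangle=\delta\langle v,z_c\rangle\le\delta\|v\|\|y\|$.

For (E2), put $z_c=Q_cv/\delta$ and write

$$v=\Big(v+\sum_c\iota_cz_c\Big)-\sum_c\iota_cz_c.$$

The vector in parentheses belongs to every $H'_b$. If $z_c\ne0$, then $v\notin H_c$, so $a\not\le c$. Since $a\le\bigvee A$, some $b\in A$ satisfies $b\not\le c$, and then $\iota_cz_c\in H'_b$. Grouping the terms by $b$ gives the decomposition. Their norms sum to at most $(1+2N/\delta)\|v\|\le3N^2\|v\|/\delta$. ∎

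### B.2 Proof of Lemma 3.4

Let $E'=E\oplus\iota_1E\oplus\dots\oplus\iota_hE$. In the forest order, write $b_1>\dots>b_{h(b)}=b$ for the chain from a root to $b$. Assign distinct numbers

$$\theta(b)\in\frac{\delta}{N\sqrt h}\,\{1,\dots,N\}$$

to the concepts. For $s\le h(b)$ and $z\in E$, put $T_{b,s}z=\theta(b_s)z+\iota_sz$. If $b_s\ne b'_s$, then

$$v=\frac{T_{b,s}v-T_{b',s}v}{\theta(b_s)-\theta(b'_s)}.\tag{6}$$

The two terms in (6) have total norm at most $2\sqrt2\,N\sqrt h\,\|v\|/\delta\le3N^2\|v\|/\delta$.

*Forest order.* With the convention $H_{b_0}=E$, define

$$H'_b=H_b+\sum_{s\le h(b)}T_{b,s}H_{b_{s-1}}+\sum_{s>h(b)}\iota_sE.$$

Let $b<c$. The summands with $s\le h(c)$ agree for $b$ and $c$. For $h(c)<s\le h(b)$, we have $T_{b,s}H_{b_{s-1}}\subseteq H_c+\iota_sE$. So the family is monotone.

For (E2), if $A$ has a greatest element $b$, then $v\in H_b\subseteq H'_b$. Otherwise, let $s-1$ be the length of the common initial segment of the chains of all elements of $A$. Every such chain is longer than $s-1$, and two elements $b,b'\in A$ have $b_s\ne b'_s$. Either $s=1$ or $b_{s-1}=b'_{s-1}$ is an upper bound of $A$. In both cases $v\in H_{b_{s-1}}$, and (6) applies.

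*Opposite order.* The subspaces now grow toward the leaves. Define

$$H'_b=H_b+\sum_{s\le h(b)}T_{b,s}E,$$

which also grows toward the leaves. If $A$ is a chain, its join in the opposite order is its deepest element $b$, and $v\in H_b\subseteq H'_b$. Otherwise, $A$ contains incomparable elements $b,b'$. They satisfy $b_s\ne b'_s$ for some $s\le\min\{h(b),h(b')\}$, and (6) applies.

*Property (E1).* In both cases, an element of $H'_c$ has the form

$$y=e+\sum_{s\le h(c)}\theta(c_s)z_s+\sum_s\iota_sz_s,\qquad e\in H_c.$$

For $v\in E\ominus H_c$, this gives $|\langle v,y\rangle|\le\delta h^{-1/2}\|v\|\sum_s\|z_s\|\le\delta\|v\|\|y\|$. ∎

### B.3 Proof of Theorem 3.5

*Parameters.* Put $\eta_k=\sqrt\varepsilon$. For $t=k,\dots,1$, define

$$\delta_t=\frac{\eta_t}{2},\qquad\sqrt{\lambda_t}=\frac{\eta_t^2}{12N^2},\qquad\eta_{t-1}=\frac{\eta_t\sqrt{\lambda_t}}{3\sqrt f}.$$

With $M=6Nf^{1/4}$, we have $\eta_{t-1}/M=(\eta_t/M)^3$. Hence $\lambda_t\ge\eta_{t-1}^2\ge\eta_0^2\ge(\varepsilon/M^2)^{3^k}$, which is the claimed bound. Both the Tikhonov and the truncation filter satisfy

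$$g_t(s)\le s/\lambda_t,\qquad1-g_t(s)\le2\phi_{\lambda_t}(s).\tag{7}$$

*Construction.* We build spaces $E_k\subseteq\dots\subseteq E_0$, each carrying a monotone family $H^t$. Let $E_k$ have orthonormal basis $(x_a)_{a\in\mathcal C}$, and put $H^k_a=\operatorname{span}\{x_b:b\le a\}$.

If level $t$ consists of joins, let $H^{t-1}$ be a $\delta_t$-extension of $H^t$. If it consists of meets, take a $\delta_t$-extension of $(E_t\ominus H^t_a)$ for the opposite order, and let $H^{t-1}$ consist of its orthogonal complements in $E_{t-1}$. Let $P_a$ be the projection of $E_0$ onto $H^0_a$. Lemmas 3.3 and 3.4 give the stated bounds on $d=\dim E_0$.

*Claim.* Every query $q$ of level $t$ satisfies

$$\begin{aligned}\|v\|_{I-P_q}&\le\eta_t\|v\|&&\text{if }a\le[q]\text{ and }v\in H_a^t,\\ \|v\|_{P_q}&\le\eta_t\|v\|&&\text{if }c\ge[q]\text{ and }v\in E_t\ominus H_c^t.\end{aligned}\tag{8}$$

For $t=0$, both left sides vanish because $H^0$ is monotone.

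For the induction step, reversing the order, complementing the subspaces and replacing each $P$ by $I-P$ exchanges the two lines of (8) and the two rules in (2). It therefore suffices to treat a join $q=q_1\vee\dots\vee q_r$. Write $S=\sum_iP_{q_i}$ and $\lambda=\lambda_t$, and assume $\|v\|=1$.

Suppose first that $c\ge[q]$ and $v\in E_t\ominus H^t_c$. By (E1), $v=v'+v''$, where $v'\in E_{t-1}\ominus H^{t-1}_c$, $\|v'\|\le1$ and $\|v''\|\le\delta_t$. Since $c\ge[q_i]$ for every $i$, the induction hypothesis and (7) give

$$\|v\|_{P_q}\le\delta_t+\lambda^{-1/2}\|v'\|_S\le\delta_t+\eta_{t-1}\sqrt{f/\lambda}\le\eta_t.$$

Suppose next that $a\le[q]$ and $v\in H_a^t$. Let $A$ be the set of concepts below at least one $[q_i]$, so that $\bigvee A=[q]$. The set $A$ is nonempty: otherwise $[q]=\bot\le[q_1]$, which would put $a$ in $A$. Write $v=\sum_{b\in A}y_b$ as in (E2).

For $b\in A$, choose $i$ with $b\le[q_i]$. Convexity gives $\phi_\lambda(s)\le\lambda+1-s$ on $[0,1]$. Since $S\succeq P_{q_i}$ and inversion reverses the order, (7) gives

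$$I-P_q\preceq2\phi_\lambda(S)\preceq2\phi_\lambda(P_{q_i})\preceq2(\lambda+I-P_{q_i}).$$

By induction, $\|y_b\|^2_{I-P_q}\le2(\lambda+\eta_{t-1}^2)\|y_b\|^2\le4\lambda\|y_b\|^2$. Hence

$$\|v\|_{I-P_q}\le2\sqrt\lambda\cdot\frac{3N^2}{\delta_t}=\eta_t.$$

This proves (8).

*Accuracy.* Let $q$ have level $k$. If $a\le[q]$, the first line of (8) applies to $x_a\in H^k_a$. Otherwise, some concept $c\ge[q]$ satisfies $a\not\le c$, and the second line applies to $x_a\in E_k\ominus H^k_c$. In both cases the error is at most $\eta_k^2=\varepsilon$. ∎

### B.4 Proof of Lemma 4.1

Put $R_j=(\lambda+X):(\lambda+B_j)$. Let $V_j$ be the span of the eigenvectors with positive eigenvalues of

$$R_j-4n^2\Big(\lambda+Y+\sum_{i\ne j}R_i\Big).$$

*The spaces $V_j$ are independent.* Take $v_j\in V_j$, not all zero, and put $v=\sum_jv_j$. Choose $i$ maximizing $\sigma=\|v_i\|_{R_i}>0$. By the definition of $V_j$, we have $\|v_j\|_{\lambda+Y}\le\sigma/(2n)$ for every $j$, and $\|v_j\|_{R_i}\le\sigma/(2n)$ for $j\ne i$. Therefore

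$$\|v\|_{\lambda+X}\ge\|v\|_{R_i}\ge\sigma-\frac{(n-1)\sigma}{2n}>\frac\sigma2\ge\|v\|_{\lambda+Y}.$$

So $v\ne0$, the sum of the $V_j$ is direct, and $X-Y$ is positive definite on it. This gives

$$\sum_j\dim V_j\le n_+(X-Y).\tag{9}$$

*A modular inequality.* Put $M_j=(\lambda+X):(\lambda+X_j+B_j)$. Given $v$, take a decomposition $v=y+z$ that attains (4) for $R_j$. Since $X_j\preceq\lambda+X$,

$$\|z\|^2_{X_j}\le2\|v\|^2_{X_j}+2\|y\|^2_{X_j}\le2\|v\|^2_{X_j}+2\|v\|^2_{R_j}.$$

Using the same decomposition in (4) for $M_j$ gives $M_j\preceq3R_j+2X_j$.

*Conclusion.* Since $R_i\preceq\lambda+B_i$, the following holds for the quadratic forms on $V_j^\perp$:

$$M_j\preceq12n^2\Big(n\lambda+Y+\sum_{i\ne j}B_i\Big)+2X_j\preceq C(\lambda+U_j).$$

Thus $n_+(M_j-C(\lambda+U_j))\le\dim V_j$. Applying (5) and multiplying by $C\lambda$ gives

$$n_+\big(\phi_\lambda(U_j)-C\lambda M_j^{-1}\big)\le\dim V_j.$$

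Finally, $\lambda M_j^{-1}=\phi_\lambda(X)+\phi_\lambda(X_j+B_j)$. Sum over $j$ and use (9). ∎

### B.5 Proof of Lemma 4.2

The bound $g(s)\le Ls$ gives $g(0)=0$ and continuity at zero. Continuity on $(0,\infty)$ is automatic for operator monotone functions. By Löwner's theorem, $\phi=\int\phi_\lambda\,d\mu(\lambda)$ for a probability measure $\mu$ on $(0,\infty]$, where $\phi_\infty=1$. Moreover,

$$\int\lambda^{-1}d\mu=\lim_{s\downarrow0}g(s)/s\le L.$$

With $\tau=1/(2L)$, Markov's inequality gives $\mu((0,\tau))\le1/2$.

Let $\hat\lambda$ be the least number $2^i\tau$, with $i\ge0$ an integer, that is at least $\min\{\lambda,F\}$. It takes at most $\rho$ values. Put $\hat\phi=\int\phi_{\hat\lambda}\,d\mu$. On $[0,F]$ there are three cases.

- If $\tau\le\lambda\le F$, then $\phi_\lambda\le\phi_{\hat\lambda}\le2\phi_\lambda$.
- If $\lambda>F$, both $\phi_\lambda$ and $\phi_{\hat\lambda}$ lie in $[1/2,1]$.
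- If $\lambda<\tau$, then $\phi_\lambda\le\phi_{\hat\lambda}=\phi_\tau$. The total contribution of these $\lambda$ to $\hat\phi$ is at most $\phi_\tau/2\le\int_{\lambda\ge\tau}\phi_\lambda\,d\mu\le\phi$.

Hence $\phi/2\le\hat\phi\le3\phi$ on $[0,F]$. The $j$-th matrix in (3) is therefore bounded above by

$$2\Big(\hat\phi(U_j)-12n^3\hat\phi(X)-12n^3\hat\phi(X_j+B_j)\Big).$$

This is a nonnegative combination of the matrices in Lemma 4.1 at no more than $\rho$ temperatures, which are the same for every $j$. Monotonicity and subadditivity of $n_+$ finish the proof. ∎

### B.6 Proof of Lemma 4.3

The third relation follows from the definition of the edges. Each of the first two involves at least two distinct minimal concepts, so it suffices to show that the corresponding vertices have no common neighbor.

For the first relation, $\alpha_{r,j}$ is not adjacent to $\alpha_{r,i_r}$, because no $D_i$ contains $0$. The vertex $\beta_{r,j}$ is adjacent only to vertices with first index $r$.

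For the second, a neighbor of $\beta_{r,j}$ has the form $\alpha_{r,j'}$ with $j'\ne j$. Choose $e\in D_j\setminus D_{j'}$. Modulo $\ell$, the element $-e$ lies in $\{2m+1,\dots,4m\}$, and hence in no $D_i$. So $\alpha_{r,j'}$ is not adjacent to $\alpha_{r+e,i}$ for any $i$. ∎

### B.7 Proof of Theorem 4.4

*A single rule for both gates.* For a query $q$ of level $t$, define

$$(W_q,\nu(q))=\begin{cases}(I-P_q,\ [q]^*)&\text{if }k-t\text{ is even},\\ (P_q,\ [q])&\text{if }k-t\text{ is odd}.\end{cases}$$

By (2) and De Morgan's laws for $*$, every gate of level $t$ with inputs $q_i$ satisfies

$$W_q=(1-g_t)\Big(\sum_iW_{q_i}\Big),\qquad\nu(q)=\Big(\bigvee_i\nu(q_i)\Big)^*.\tag{10}$$

For each concept $c$ and each level, there is a query $\operatorname{pad}(c)$ of that level with $\nu(\operatorname{pad}(c))=c$. It is a chain of unary gates over $c$ or $c^*$.

*Invariant.* Put $C=72n^3$ and $\kappa_t=d(\rho\ell/n)^t$. We show the following for every $t\le k$ and every $r\in\mathbb Z_\ell$. At level $t$, there are a query $p_r$ with $\nu(p_r)=\alpha_{r,i_r}$ for some $i_r$, and a list $\mathcal Y_r$ of at most $2C$ queries with $\nu=\bot$, such that

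$$n_+\Big(W_{p_r}-\sum_{y\in\mathcal Y_r}W_y\Big)\le\kappa_t.\tag{11}$$

For $t=0$, take $p_r=\operatorname{pad}(\alpha_{r,1})$ and empty lists.

Assume (11) at level $t<k$, and fix $r$. Put

$$X=\sum_{s\in\mathbb Z_\ell}W_{p_s},\qquad Y=\sum_{s\in\mathbb Z_\ell}\sum_{y\in\mathcal Y_s}W_y,\qquad X_j=\sum_{s\in r+D_j}W_{p_s},\qquad B_j=W_{\operatorname{pad}(\beta_{r,j})}.$$

Then $X_j\preceq X$, and subadditivity gives $n_+(X-Y)\le\ell\kappa_t$. For each $j$, form three queries of level $t+1$.

- The query $q$ has inputs $p_s$ for all $s\in\mathbb Z_\ell$.
- The query $q'_j$ has inputs $p_s$ for $s\in r+D_j$, and $\operatorname{pad}(\beta_{r,j})$.
- The query $u_j$ has as inputs all members of all lists $\mathcal Y_s$, the $p_s$ for $s\in r+D_j$, the $\operatorname{pad}(\beta_{r,i})$ for $i\ne j$, and $\operatorname{pad}(\alpha_{r,j}^*)$.

Each has at most $2C\ell+\ell+n\le146n^3\ell\le N^3$ inputs, since $N\ge4\ell n$ and $\ell\ge5$. In particular, $X$, $X_j+B_j$ and $U_j$ have norm at most $N^3$.

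By (10) and Lemma 4.3,

$$\nu(q)=\nu(q'_j)=\bot,\qquad\nu(u_j)=\alpha_{r,j}.$$

With $\phi=1-g_{t+1}$, we also have

$$W_q=\phi(X),\qquad W_{q'_j}=\phi(X_j+B_j),\qquad W_{u_j}\preceq\phi(U_j).$$

The last inequality accounts for the extra input $\operatorname{pad}(\alpha^*_{r,j})$ and uses operator monotonicity. Lemma 4.1 or Lemma 4.2 now gives an index $j$ with

$$n_+\big(W_{u_j}-CW_q-CW_{q'_j}\big)\le\rho\ell\kappa_t/n=\kappa_{t+1}.$$

Take $u_j$ as the new $p_r$, and take $C$ copies each of $q$ and $q'_j$ as the new $\mathcal Y_r$. Doing this for every $r$ proves (11) at level $t+1$.

*Part (a).* Fix $r$ and use (11) at level $k$. There $[p_r]=\alpha^*_{r,i_r}$, and $[y]=\top$ for $y\in\mathcal Y_r$. The inequality reads

$$n_+(I-G)\le\kappa_k,\qquad G=P_{p_r}+\sum_{y\in\mathcal Y_r}(I-P_y)\succeq0.$$

Let $v_i=x_{\alpha_{r,i}}$ for $1\le i\le n$. No $\alpha_{r,i}$ lies below $\alpha^*_{r,i_r}$. With $\varepsilon=N^{-4}$, the error bound therefore gives $\|v_i\|_G^2\le(2C+1)\varepsilon$.

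These vectors are almost orthogonal. Indeed, let $Q$ be the matrix of a depth-$k$ query with value $\alpha_{r,i}$. For $i'\ne i$, the Cauchy–Schwarz inequality gives

$$|\langle v_i,v_{i'}\rangle|\le|\langle v_i,Qv_{i'}\rangle|+|\langle v_i,(I-Q)v_{i'}\rangle|\le2\sqrt\varepsilon.$$

For $v=\sum_i\xi_iv_i$, it follows that

$$\langle v,(I-G)v\rangle\ge\big(1-2n\sqrt\varepsilon-n(2C+1)\varepsilon\big)\sum_i\xi_i^2.$$

The coefficient is at least $1-2n/N^2-145n^4/N^4$, which is positive because $N\ge20n$. Hence $n\le n_+(I-G)\le\kappa_k$, which proves (a).

*Part (b).* The case $k=1$ is trivial. Let $k\ge2$ and suppose that $\kappa_{k-1}<1$. At level $k-1$ we have $W=P$, so (11) gives $P_{p_r}\preceq\sum_{y\in\mathcal Y_r}P_y$.

Let $q$ be the unary join of $p_r$, and let $q'$ be the join of $\mathcal Y_r$. Operator monotonicity of $g_k$ gives $P_q\preceq P_{q'}$. But $[q]=\alpha_{r,i_r}$ and $[q']=\bot$. The item $x_{\alpha_{r,i_r}}$ must therefore score above $1/2$ on $q$ and below $1/2$ on $q'$, a contradiction. So $\kappa_{k-1}\ge1$. ∎

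### B.8 Proof of Theorem 4.6

Consider a level $t$ with $k-t$ odd. For $c\in\widehat{\mathcal C}$, say that $c$ has *defect at most $\kappa$ at level $t$* if there are lists $\mathcal X$ and $\mathcal Y$, each of at most two level-$t$ queries, such that:

- the values in $\mathcal X$ have join at least $c$;
- every value in $\mathcal Y$ is $\bot$;
- $n_+(X-Y)\le\kappa$, where $X=\sum_{q\in\mathcal X}P_q$ and $Y=\sum_{q\in\mathcal Y}P_q$.

*Halving step.* Suppose that $t\le k-3$ and that a concept $c$ with children $b_1,b_2$ has defect at most $\kappa$ at level $t$. Let $e_j$ be a padded level-$t$ query with value $b_j$. Apply Lemma 4.1 with $n=2$, $X_j=0$, $B_j=P_{e_j}$ and $\lambda=\lambda_{t+1}$. For some $j$,

$$n_+\big((I-P_u)-96(I-P_q)-96(I-P_{q'})\big)\le\kappa/2,$$

where $q$ is the join of $\mathcal X$, $q'$ is the unary join of $e_j$, and $u$ is the join of $\mathcal Y$ and $e_{3-j}$.

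Let $p$ be the meet of 96 copies of $q$ and 97 copies of $q'$, and let $y=u\wedge q'$. Then $[p]=b_j$ and $[y]=b_1\wedge b_2=\bot$. By (2), the displayed matrix equals $\lambda_{t+2}(P_y^{-1}-P_p^{-1})$. Hence (5) gives $n_+(P_p-P_y)\le\kappa/2$. So $b_j$ has defect at most $\kappa/2$ at level $t+2$, with lists of length one.

*Iteration.* Suppose that $\top$ has defect at most $\kappa$ at a level $t\le k-5$. Then so does each root. Two halving steps give, in each tree, a leaf with defect at most $\kappa/4$ at level $t+4$. These two leaves have join $\top$. Concatenating their lists shows that $\top$ has defect at most $\kappa/2$ at level $t+4$.

Put $R=\lfloor(k-1)/4\rfloor$, and assume $R\ge1$, since otherwise there is nothing to prove. At level $k-1-4R$, the element $\top$ has defect at most $d$: take the two padded roots as $\mathcal X$, and take $\mathcal Y$ empty. At level $k-1$, its defect is therefore at most $d/2^R$.

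If $d<2^R$, then $X\preceq Y$ at that level. Joining each list gives depth-$k$ queries $q$ and $q'$ with values $\top$ and $\bot$ such that $P_q\preceq P_{q'}$. This contradicts an error less than $1/2$. ∎
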